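# Descent and cutting plane methods for weakly monotone generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized variational inequalities (GVI) over a compact convex set, for weakly monotone set-valued maps with convex values and compact graph. Convexity of the graph and lower semicontinuity are not required. We construct a differentiable gap function on a convex set in $\mathbb R^{2n+2}$ whose stationary points are exactly the solutions of the GVI. We derive a deterministic descent method which brings the dual gap below $\varepsilon$ with $O(\varepsilon^{-2}(1+\omega/\varepsilon)^4)$ linear maximizations over values of the map. Here the data are scaled to the unit ball, $\omega$ bounds the diameter of the values, and the constant does not depend on the dimension. For a full-dimensional feasible set we also give a cutting plane method whose cost, in the real-arithmetic oracle model, is polynomial in $n$, $\log(1/\varepsilon)$ and $\omega/\varepsilon$. A separately given weakly monotone summand with convex graph does not contribute to $\omega$ in this second bound. In particular, weakly monotone problems with convex graph are solved in polynomial time in that model.

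**Keywords:** generalized variational inequality, weak monotonicity, gap function, descent method, ellipsoid method.

## 1 Introduction

Let $K\subseteq\mathbb R^n$ and let $F:K\rightrightarrows\mathbb R^n$ be a set-valued map with graph $\mathrm{Gr}\,(F)$. The generalized variational inequality (GVI) asks for a pair $(x^*,u^*)\in\mathrm{Gr}\,(F)$ satisfying

$$\langle u^*,y-x^*\rangle\ge0,\qquad\forall\,y\in K.$$

Such problems describe equilibria in which costs are nonsmooth or are only known to lie in a set (see e.g. [6, 9]).

We work throughout under the following assumptions, where balls and norms are Euclidean.

(A1) *The set $K$ is a nonempty closed convex subset of the unit ball.*

(A2) *The set $\mathrm{Gr}\,(F)$ is closed, and each $F(x)$ is a nonempty convex subset of the unit ball.*

(A3) *The map $F$ is weakly monotone:*

$$\forall\,x,y\in K,\quad\forall\,u\in F(x),\quad\exists\,v\in F(y)\quad\text{with}\quad\langle v-u,y-x\rangle\ge0.$$

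The unit balls only fix the scale. An *evaluation of $F$ at $(x,d)$* means computing one maximizer of $\langle\cdot,d\rangle$ over $F(x)$. By (A3), an evaluation at $(y,y-x)$ returns a vector $v$ which works for every $u\in F(x)$.

The next example shows how these assumptions arise without convexity of the graph.

**Example 1.1.** Let $K$ be a compact convex set of feasible flows in a network. Let $c$ be a continuous nominal cost, strongly monotone with modulus $\sigma$. Suppose that the actual cost lies in $F(x)=c(x)+E(x)$, where $E$ has compact convex values and is $\sigma$-Lipschitz in the Hausdorff distance. Given $e\in E(x)$, choose $e'\in E(y)$ with $\|e'-e\|\le\sigma\|y-x\|$. Then
$$\langle c(y)+e'-c(x)-e,\,y-x\rangle\ge0,$$
so (A1)–(A3) hold after scaling. The graph of $F$ is in general not convex.

The same argument applies to $F(x)=x-T(x)$, where $T:K\rightrightarrows K$ is Hausdorff nonexpansive with compact convex values. In this case the GVI asks for a fixed point of $T$.

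Our starting point is the work of Panicucci, Pappalardo and Passacantando [12]. Under a strict form of (A3), and assuming that $\mathrm{Gr}\,(F)$ is convex, they showed that the stationary points of a regularized gap function on $\mathrm{Gr}\,(F)$ solve the GVI. For bounded lower semicontinuous maps they also obtained a convergent descent method, without a rate. Convexity of the graph is what keeps their iterates feasible. It is a strong restriction, since a single-valued map satisfies it only if it is affine.

Up to sign, (A3) is the relaxed one-sided Lipschitz condition used for differential inclusions [5]. The methods of Beyn and Rieger [2] and of Rieger and Weth [13] for the corresponding algebraic inclusions require Lipschitz continuity and a strong form of (A3). As noted in [13], the definition does not supply a monotone selection to which a standard method could be applied.

Complexity logarithmic in the accuracy is known for monotone operators [10], for a special class of general linear complementarity problems [14], and for Lipschitz operators satisfying the Minty condition [1]. Neither monotonicity nor the Minty condition follows from (A3), as the constant map $F(x)=[-1,1]$ on $K=[-1,1]$ shows.

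In this paper we remove the convexity of the graph from the approach of [12] and obtain complexity bounds. We work with finitely supported probability distributions on $\mathrm{Gr}\,(F)$ and penalize their variance in $x$. The key observation is that (A3) allows such a distribution to be contracted towards any point of $K$, with a first-order gain and only a second-order cost in variance.

In Section 2 this gives a gap function without spurious stationary points. In Section 3 it gives a deterministic descent method with a dimension-free bound under (A1)–(A3) alone. In Section 4 we combine it with the ellipsoid method. For full-dimensional $K$, this yields oracle-polynomial time for the maps of [12] and for their sums with single-valued monotone maps. For general weakly monotone maps our bounds remain polynomial in $1/\varepsilon$.

## 2 A lifted gap function for GVI

We measure the accuracy of a point $x\in K$ by the dual gap

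$$g(x)=\sup_{y\in K}\ \min_{v\in F(y)}\langle v,x-y\rangle .$$

For single-valued monotone maps this is the usual measure [10]. The following result justifies it in our setting. The passage to a submap in the proof follows the localization arguments of [2, 13].

**Proposition 2.1.** Assume (A1)–(A3) and let $x\in K$.

(a) One has $g(x)\ge0$, with equality if and only if $(x,u)$ solves GVI for some $u$.

(b) There is $(z,w)\in\mathrm{Gr}\,(F)$ such that $\|z-x\|\le\sqrt{g(x)}$ and
$$\langle w,y-z\rangle\ge-\sqrt{g(x)}\,\|y-z\|,\qquad\forall\,y\in K.$$

(c) If (A3) holds with right-hand side $\sigma\|y-x\|^2$, where $\sigma>0$, then GVI has a solution $(x^*,u^*)$ with $\|x^*-x\|\le2\sqrt{g(x)/\sigma}$.

*Proof.* We use the classical fact that a GVI over a nonempty compact convex set is solvable when its map has nonempty convex values and compact graph (see [6]). Taking $y=x$ shows that $g(x)\ge0$.

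For (b), apply this fact to the map
$$z\mapsto\{w+z-x:\ w\in F(z),\ \langle w,x-z\rangle\le g(x)\}.$$
We obtain $(z,w)\in\mathrm{Gr}\,(F)$ with $\langle w,x-z\rangle\le g(x)$ and $\langle w+z-x,y-z\rangle\ge0$ for all $y\in K$. The choice $y=x$ gives $\|z-x\|^2\le g(x)$, and (b) follows.

If $g(x)=0$, then (b) provides a solution $(x,w)$. Conversely, let $(x,u)$ be a solution. For every $y\in K$, (A3) provides $v\in F(y)$ with $\langle v,x-y\rangle\le\langle u,x-y\rangle\le0$. This proves (a).

For (c), fix $z\in K$ and put $y=(x+z)/2$. Some $v\in F(y)$ satisfies $\langle v,z-x\rangle\ge-2g(x)$. The strong form of (A3), applied from $y$ to $z$, gives $w\in F(z)$ with
$$\langle w,z-x\rangle\ge-2g(x)+\tfrac\sigma2\|z-x\|^2 .$$
Restrict each $F(z)$ to the vectors satisfying this inequality. A solution $(x^*,u^*)$ of the restricted GVI solves the original one. It also satisfies $\langle u^*,x^*-x\rangle\le0$, so that $\|x^*-x\|^2\le4g(x)/\sigma$. □

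We now lift the graph of $F$ and take its convex hull:

$$\ell(x,u)=\big(x,\,u,\,\langle u,x\rangle,\,\|x\|^2\big),\qquad P=\operatorname{conv}\,\ell(\mathrm{Gr}\,(F))\subseteq\mathbb R^{2n+2}.$$

The set $P$ is compact and convex. Its elements have the form

$$p=(x,u,s,r)=\sum_i\mu_i\,\ell(x_i,u_i),\qquad(x_i,u_i)\in\mathrm{Gr}\,(F),\quad\mu_i>0,\quad\sum_i\mu_i=1.\tag{1}$$

We call the pairs $(x_i,u_i)$ *atoms*. By Carathéodory's theorem, a representation can be reduced by linear algebra to one using at most $2n+3$ of its atoms. Define

$$\Gamma(p)=\max_{y\in K}\,\{s-\langle u,y\rangle\}=\max_{y\in K}\sum_i\mu_i\langle u_i,x_i-y\rangle,$$

$$V(p)=r-\|x\|^2=\sum_i\mu_i\|x_i-x\|^2 .$$

The quantity $\Gamma$ is the residual of an accuracy certificate in [10] and the gap of an expected variational inequality in [1]. For monotone maps it bounds $g(x)$. Under (A3) we also need the atoms to be close to each other, much as in Goldstein's method for Lipschitz functions [8].

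**Lemma 2.1.** Assume (A1)–(A3), and let $\operatorname{diam}F(y)\le\omega$ for all $y\in K$. Then every $p=(x,u,s,r)\in P$ satisfies
$$g(x)\le\Gamma(p)+\omega\sqrt{V(p)}.$$

*Proof.* Fix $y\in K$ and a representation (1). By (A3) there are $v_i\in F(y)$ with $\langle v_i,x_i-y\rangle\le\langle u_i,x_i-y\rangle$. Their mean $v=\sum_i\mu_iv_i$ belongs to $F(y)$, and

$$\langle v,x-y\rangle=\sum_i\mu_i\langle v_i,x_i-y\rangle-\sum_i\mu_i\langle v_i-v,x_i-x\rangle .\tag{2}$$

The first sum is at most $\Gamma(p)$. Since $\|v_i-v\|\le\omega$, the second is at most $\omega\sqrt{V(p)}$ in absolute value. □

The next lemma is our substitute for convexity of the graph.

**Lemma 2.2.** Assume (A1)–(A3). Let $p$ be as in (1), let $y\in K$ and let $t\in(0,1]$. Put $z_i=x_i+t(y-x_i)$, and let $v_i$ be an evaluation of $F$ at $(z_i,y-x_i)$. Then

$$\langle v_i,z_i-y\rangle\le(1-t)\langle u_i,x_i-y\rangle\qquad\forall\,i,\tag{3}$$

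$$\sum_i\mu_i\|z_i-x\|^2\le(1-t)V(p)+4t^2 .\tag{4}$$

*Proof.* Since $z_i-x_i=t(y-x_i)$, (A3) gives $\langle v_i-u_i,y-x_i\rangle\ge0$. As $z_i-y=(1-t)(x_i-y)$, this implies (3).

Moreover, $z_i-x=(1-t)(x_i-x)+t(y-x)$ and $\sum_i\mu_i(x_i-x)=0$. Hence the left side of (4) equals $(1-t)^2V(p)+t^2\|y-x\|^2$, and $\|y-x\|\le2$. □

To combine $\Gamma$ and $V$ in a differentiable function, consider the closed convex cone

$$Q=\{\tau(-y,1):\ \tau\ge0,\ y\in K\}\subseteq\mathbb R^{n+1},$$

and let $\Pi_Q$ be the projection onto it. For a parameter $\lambda\ge0$ and $p=(x,u,s,r)$, set

$$\gamma(p)=\|\Pi_Q(u,s)\|,\qquad\psi(p)=\frac12\gamma(p)^2+\frac{\lambda^2}2V(p).$$

The number $\gamma(p)$ is the maximum of $\langle(u,s),q\rangle$ over $q\in Q$ with $\|q\|\le1$. Since $\|(-y,1)\|\le\sqrt2$ on $K$, it follows that

$$\Gamma(p)\le\sqrt2\,\gamma(p),\qquad\text{and}\qquad\gamma(p)=0\iff\Gamma(p)\le0 .\tag{5}$$

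**Theorem 2.1.** Assume (A1) and (A2). The function $\psi$ is continuously differentiable and is nonnegative on $P$. For all $p,q\in P$ and $\theta\in[0,1]$,

$$\psi(p+\theta(q-p))\le\psi(p)+\theta\langle\nabla\psi(p),q-p\rangle+4\theta^2 .\tag{6}$$

If $\lambda>0$, the zeros of $\psi$ in $P$ are exactly the points $\ell(x,u)$ such that $(x,u)$ solves GVI.

*Proof.* By Moreau's decomposition, $\frac12\|\Pi_Q(\cdot)\|^2$ is half the squared distance from the polar cone of $Q$. Its gradient is therefore the nonexpansive map $\Pi_Q$. The function $V$ is a concave quadratic, and it is nonnegative on $P$. The $(u,s)$-components of two points of $P$ are at squared distance at most $8$. These facts give the first assertion and (6).

Let $\lambda>0$ and $\psi(p)=0$. Then $V(p)=0$, so that $x_i=x$ for every atom. Hence $u\in F(x)$ and $p=\ell(x,u)$. By (5), $\langle u,x-y\rangle\le0$ for all $y\in K$. Conversely, a solution $(x,u)$ gives $V=\Gamma=0$ at $\ell(x,u)$. □

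Thus, for $\lambda>0$, GVI is equivalent to the problem

$$\left\{\begin{array}{l}\min\ \psi(p)\\ p\in P.\end{array}\right.\tag{7}$$

The objective is not convex, but weak monotonicity rules out spurious stationary points. Given $p\in P$ with $\psi(p)>0$, write

$$\Pi_Q(u,s)=\tau(-y,1),\qquad t=\min\Big\{1,\frac{\psi(p)}{4\lambda^2}\Big\},\tag{8}$$

with $\tau\ge0$ and $y\in K$. We take $y=x$ if $\tau=0$, and $t=1$ if $\lambda=0$.

**Theorem 2.2.** Assume (A1)–(A3). If $p\in P$ and $\psi(p)>0$, then

$$\min_{q\in P}\,\langle\nabla\psi(p),q-p\rangle\le-\frac t2\,\psi(p).$$

Consequently, if $\lambda>0$, a point is stationary for (7) if and only if it equals $\ell(x,u)$ for a solution $(x,u)$ of GVI.

*Proof.* Write $\gamma,V,\psi$ for the values at $p$. Since $Q$ is a cone,
$$\gamma^2=\langle\Pi_Q(u,s),(u,s)\rangle=\tau(s-\langle u,y\rangle).$$
Therefore, for every $(z,v)$,

$$\langle\nabla\psi(p),\ell(z,v)-p\rangle=\tau\langle v,z-y\rangle-\gamma^2+\frac{\lambda^2}2\big(\|z-x\|^2-V\big).$$

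Take $z_i$ and $v_i$ from Lemma 2.2, with $y$ and $t$ as in (8), and define

$$b_i=(1-t)\tau\langle u_i,x_i-y\rangle-\gamma^2+\frac{\lambda^2}2\big(\|z_i-x\|^2-V\big).\tag{9}$$

Inequality (3) gives

$$\langle\nabla\psi(p),\ell(z_i,v_i)-p\rangle\le b_i .\tag{10}$$

By (4) and the choice of $t$,

$$\min_ib_i\le\sum_i\mu_ib_i\le-t\gamma^2-\frac{\lambda^2}2\,tV+2\lambda^2t^2\le-t\psi+2\lambda^2t^2\le-\frac t2\,\psi .\tag{11}$$

This proves the inequality, so every stationary point is a zero of $\psi$. Conversely, every zero is a global minimizer. Theorem 2.1 completes the proof. □

## 3 A descent method

The numbers $b_i$ in (9) do not involve the vectors $v_i$. We can therefore select an atom before evaluating $F$, and a single evaluation produces a descent direction. The resulting method has the form of a conditional gradient method [7], but it never optimizes over $P$ or over $\mathrm{Gr}\,(F)$.

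**Algorithm 1**

0. (Initial step)

   Choose $\lambda\ge0$ and $(x^0,u^0)\in\mathrm{Gr}\,(F)$. Set $p^0=\ell(x^0,u^0)$ and $k=0$.

1. (Stopping criterion)

   If $\psi(p^k)=0$ then STOP.

2. (Direction)

   For $p=p^k$, with its current representation (1), compute $\tau,y,t$ by (8).

   Set $z_i=x_i+t(y-x_i)$ and compute the numbers $b_i$ by (9).

   Choose an index $j$ minimizing $b_j$, and let $v$ be an evaluation of $F$ at $(z_j,y-x_j)$.

3. (Update)

   Set $\theta_k=t\,\psi(p^k)/16$ and $p^{k+1}=(1-\theta_k)p^k+\theta_k\,\ell(z_j,v)$.

   Add the atom $(z_j,v)$ to the representation, increase $k$ by one and return to step 1.

Each iteration needs one evaluation of $F$ and one projection onto $Q$. We write $p^k=(x^k,u^k,s^k,r^k)$. If the algorithm stops, we extend the sequence by repeating its last term.

**Theorem 3.1.** Assume (A1)–(A3).

(a) If $\lambda>0$, every cluster point of $\{(x^k,u^k)\}$ solves GVI.

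(b) If $\operatorname{diam}F(y)\le\lambda$ for all $y\in K$, then for every $\varepsilon>0$,
$$g(x^k)\le\varepsilon\qquad\text{whenever}\qquad k\ge\frac{384}{\varepsilon^2}+\frac{73728\,\lambda^4}{\varepsilon^6}.$$

*Proof.* Put $\psi_k=\psi(p^k)$. Since $V(p^0)=0$ and $\gamma(p^0)^2\le2$, we have $\psi_0\le1$.

Suppose that $p^k\in P$ and $0<\psi_k\le1$, and let $t_k$ be the value of $t$ at iteration $k$. Then $\theta_k\in(0,1)$, so $p^{k+1}\in P$. From (6), (10) and (11) we obtain

$$\psi_{k+1}\le\psi_k-\frac12\theta_kt_k\psi_k+4\theta_k^2=\psi_k-\frac{t_k^2\psi_k^2}{64}.\tag{12}$$

By induction, the algorithm is well defined and $\{\psi_k\}$ is nonincreasing.

Consider the convex decreasing function
$$H(a)=\frac{64}a+\frac{1024\,\lambda^4}{3a^3},\qquad a>0 .$$
If $\psi_{k+1}>0$, then (12) and the definition of $t_k$ give

$$H(\psi_{k+1})-H(\psi_k)\ge|H'(\psi_k)|\,(\psi_k-\psi_{k+1})\ge t_k^2\Big(1+\frac{16\lambda^4}{\psi_k^2}\Big)\ge1 .$$

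Hence $H(\psi_k)\ge k$ whenever $\psi_k>0$, and in particular $\psi_k\to0$. Since $P$ is compact and $\psi$ is continuous, (a) follows from Theorem 2.1.

Under the assumption in (b), Lemma 2.1, (5) and the Cauchy–Schwarz inequality give

$$g(x^k)\le\sqrt2\,\gamma(p^k)+\lambda\sqrt{V(p^k)}\le\sqrt{6\,\psi_k}.\tag{13}$$

If $g(x^k)>\varepsilon$, then $\psi_k>\varepsilon^2/6$ and so $k<H(\varepsilon^2/6)$. This last number is the bound in (b). □

**Remark 3.1.** *The choice $\lambda=2$ is always admissible, so the method needs neither $\varepsilon$ nor any continuity modulus of $F$. Inequality (13) is a computable stopping test. The proof is unchanged if $\theta_k$ is chosen by an exact line search over $[0,1]$.*

**Remark 3.2.** *Suppose that $K$ lies in a ball of radius $R$, and that the values of $F$ have norm at most $M$ and diameter at most $\omega$. After rescaling, the number of evaluations is*
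$$O\Big(\frac{M^2R^2}{\varepsilon^2}\Big(1+\frac{\omega R}\varepsilon\Big)^4\Big),$$
*with an absolute constant. For $\omega R\le\varepsilon$ this is the classical order for bounded monotone operators [11].*

## 4 A cutting plane method

We now allow a polynomial dependence on $n$. In return, the accuracy enters only through a logarithm and through the diameter of the part of $F$ whose graph is not convex. We need two further assumptions.

(A4) *One has $F=C+G$, where $C$ and $G$ each satisfy (A2) and (A3) and can be evaluated separately. The set $\mathrm{Gr}\,(C)$ is convex, and $\operatorname{diam}G(x)\le\omega$ on $K$ for a known $\omega\in[0,2]$.*

(A5) *The set $K$ is given by a separation oracle and contains a ball of known radius $\rho>0$.*

Assumption (A4) always holds with $C\equiv\{0\}$ and $\omega=2$. It holds with $\omega=0$ when $F$ has convex graph, and more generally when $G$ is a single-valued continuous monotone map.

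The *cost* of a computation is the number of evaluations, separation calls and real arithmetic operations that it uses. We rely on the ellipsoid method with accuracy certificates of Nemirovski, Onn and Rothblum, in the following form.

**Lemma 4.1 ([10]).** Let $Y\subseteq\mathbb R^d$ be a closed convex set, given by a separation oracle, which lies in the unit ball and contains a ball of radius $\rho$. Let $B,\eta>0$. There is a deterministic procedure which successively proposes points $y^1,\dots,y^J\in Y$, receives after each $y^j$ an arbitrary vector $e^j$ with $\|e^j\|\le B$, and returns weights $\beta_j\ge0$ with $\sum_j\beta_j=1$ such that

$$\sum_j\beta_j\langle e^j,y^j-y\rangle\le\eta,\qquad\forall\,y\in Y .$$

Here $J=O\big(d^2\log(2+dB/(\rho\eta))\big)$, and the cost is polynomial in $d$ and in this logarithm.

We first show that a weakly monotone map with convex graph can be treated as a single-valued monotone map, by choosing its values as the algorithm proceeds. A finite list of pairs $(x_j,c_j)$ is called *$\zeta$-monotone* if
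$$\langle c_j-c_k,x_j-x_k\rangle\ge-\zeta,\qquad\forall\,j,k .$$
The next lemma is an approximate version of the Debrunner–Flor extension theorem [4], with the extension confined to $\mathrm{Gr}\,(C)$. For related extension results under constraints, see [3].

**Lemma 4.2.** Assume (A1), and let $C$ satisfy (A2) and (A3) and have convex graph. Let $(x_j,c_j)$, $j=1,\dots,m$, be a $\zeta$-monotone list in $\mathrm{Gr}\,(C)$, where $\zeta\in(0,1]$. For every $x\in K$ one can compute $c\in C(x)$ such that the list remains $\zeta$-monotone when $(x,c)$ is appended. The cost is polynomial in $m$, $n$ and $\log(2/\zeta)$.

*Proof.* If $m=1$, one evaluation suffices. Let $m\ge2$. For $\xi$ in the unit simplex $\Delta\subseteq\mathbb R^m$, define

$$a(c,\xi)=\sum_j\xi_j\langle c_j-c,x-x_j\rangle,\qquad(\bar x,\bar c)=\sum_j\xi_j(x_j,c_j).$$

The function $a$ is affine in each argument. Let $c(\xi)$ be an evaluation of $C$ at $(x,x-\bar x)$. By convexity, $(\bar x,\bar c)\in\mathrm{Gr}\,(C)$, so (A3) gives $\langle c(\xi)-\bar c,x-\bar x\rangle\ge0$. Therefore

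$$a(c(\xi),\xi)=\langle\bar c-c(\xi),x-\bar x\rangle-\frac12\sum_{j,k}\xi_j\xi_k\langle c_j-c_k,x_j-x_k\rangle\le\frac\zeta2 .\tag{14}$$

Parametrize $\Delta$ by its first $m-1$ coordinates. It then lies in the unit ball and contains a ball of radius $1/(2m)$, and the gradients of the functions $a(c,\cdot)$ have norm at most $8\sqrt m$.

Apply Lemma 4.1 with $\eta=\zeta/2$. Answer each proposed point $\xi^l$ with the negative gradient of $a(c(\xi^l),\cdot)$. Let $\beta_l$ be the resulting weights, and put $c=\sum_l\beta_lc(\xi^l)\in C(x)$. By (14), every $\xi\in\Delta$ satisfies

$$a(c,\xi)=\sum_l\beta_l\,a(c(\xi^l),\xi)\le\sum_l\beta_l\,a(c(\xi^l),\xi^l)+\frac\zeta2\le\zeta .$$

Taking for $\xi$ the vertices of $\Delta$ gives the assertion. □

The factor $1/2$ in (14) leaves room for the error of the ellipsoid method. Thus $\zeta$ does not grow with the length of the list.

The next method contracts all the atoms at once. It does so towards several points of $K$, selected by the ellipsoid method, and then averages the results.

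**Algorithm 2**

0. (Initial step)

   Given $\varepsilon\in(0,1]$, set
   $$t=\min\Big\{1,\frac{\varepsilon^2}{64\,\omega^2}\Big\},\qquad\eta=\frac{t\varepsilon}8,\qquad\zeta=t\eta,\qquad N=\Big\lceil\frac1t\ln\frac8\varepsilon\Big\rceil,$$
   with $t=1$ if $\omega=0$.

   Choose $x^0\in K$, $c^0\in C(x^0)$ and $w^0\in G(x^0)$. Set $p^0=\ell(x^0,c^0+w^0)$ and $k=0$. Start a list $\mathcal L$ with the pair $(x^0,c^0)$.

1. (Stopping criterion)

   If $k=N$ then STOP.

2. (Contractions)

   Write $p^k=\sum_i\mu_i\,\ell(x_i,c_i+w_i)$, with $(x_i,c_i)\in\mathcal L$ and $w_i\in G(x_i)$.

   Run the procedure of Lemma 4.1 with $Y=K$, $B=1$ and accuracy $\eta$. When it proposes $y^j$, do the following for each $i$:

   - set $z_{ij}=x_i+t(y^j-x_i)$;
   - compute $c_{ij}\in C(z_{ij})$ by Lemma 4.2, and append $(z_{ij},c_{ij})$ to $\mathcal L$;
   - let $w_{ij}$ be an evaluation of $G$ at $(z_{ij},y^j-x_i)$, and set $v_{ij}=c_{ij}+w_{ij}$.

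   Then answer with $e^j=\sum_i\mu_iv_{ij}$.

3. (Update)

   With the weights $\beta_j$ returned by the procedure, set
   $$p^{k+1}=\sum_{i,j}\mu_i\beta_j\,\ell(z_{ij},v_{ij}).$$
   Reduce this representation to at most $2n+3$ atoms, keeping the whole list $\mathcal L$. Increase $k$ by one and return to step 1.

**Theorem 4.1.** Assume (A1)–(A5) and let $\varepsilon\in(0,1]$. The last iterate $p^N=(x^N,u^N,s^N,r^N)$ of Algorithm 2 satisfies $g(x^N)\le\varepsilon$. The maps $C$ and $G$ are evaluated at

$$O\Big(\Big(1+\frac\omega\varepsilon\Big)^2\,n^3\log^2\frac{2n}{\rho\varepsilon}\Big)$$

points of $K$. The total cost is polynomial in $n$, $\log(2/(\rho\varepsilon))$ and $1+\omega/\varepsilon$.

*Proof.* By Lemma 4.2, the list $\mathcal L$ is always $\zeta$-monotone. We estimate $V$ and $\Gamma$ separately.

The variance of a distribution is at most its mean squared distance from any fixed point. Applying (4) for each $j$, we get

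$$V(p^{k+1})\le\sum_j\beta_j\sum_i\mu_i\|z_{ij}-x^k\|^2\le(1-t)V(p^k)+4t^2 .$$

Since $V(p^0)=0$, induction gives $V(p^k)\le4t$ for all $k$. By the choice of $t$,

$$\omega\sqrt{V(p^N)}\le2\omega\sqrt t\le\frac\varepsilon4 .\tag{15}$$

Next, put $u_i=c_i+w_i$. The $\zeta$-monotonicity of $\mathcal L$ gives $\langle c_{ij}-c_i,y^j-x_i\rangle\ge-\zeta/t=-\eta$. Assumption (A3) for $G$ gives $\langle w_{ij}-w_i,y^j-x_i\rangle\ge0$. As in (3), it follows that

$$\langle v_{ij},z_{ij}-y^j\rangle\le(1-t)\langle u_i,x_i-y^j\rangle+\eta .$$

Hence, for every $y\in K$,

$$\begin{aligned}\sum_{i,j}\mu_i\beta_j\langle v_{ij},z_{ij}-y\rangle&=\sum_j\beta_j\sum_i\mu_i\langle v_{ij},z_{ij}-y^j\rangle+\sum_j\beta_j\langle e^j,y^j-y\rangle\\&\le(1-t)\Gamma(p^k)+2\eta .\end{aligned}$$

Thus $\Gamma(p^{k+1})\le(1-t)\Gamma(p^k)+2\eta$. Since $\Gamma(p^0)\le2$, we obtain

$$\Gamma(p^N)\le2\exp(-tN)+\frac{2\eta}t\le\frac\varepsilon2 .\tag{16}$$

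Now let $(x_i,u_i)$, with $u_i=c_i+w_i$, denote the atoms of $p^N$, and let $\mu_i$ be their weights. Fix $y\in K$. By Lemma 4.2 there is a single vector $c\in C(y)$ with $\langle c-c_i,y-x_i\rangle\ge-\zeta$ for all $i$. By (A3) there are $w_i'\in G(y)$ with $\langle w_i'-w_i,y-x_i\rangle\ge0$.

The vectors $v_i=c+w_i'$ lie in $F(y)$, are within distance $\omega$ of each other, and satisfy
$$\langle v_i,x_i-y\rangle\le\langle u_i,x_i-y\rangle+\zeta .$$
For their mean $v\in F(y)$, identity (2) together with (15) and (16) gives

$$\langle v,x^N-y\rangle\le\Gamma(p^N)+\zeta+\omega\sqrt{V(p^N)}\le\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon4<\varepsilon .$$

Since $y$ was arbitrary, $g(x^N)\le\varepsilon$.

It remains to count operations. There are $N=O((1+\omega/\varepsilon)^2\log(2/\varepsilon))$ iterations. Since $\omega\le2$, we have $t\ge\varepsilon^2/256$, so both $\log(1/\eta)$ and $\log(1/\zeta)$ are $O(\log(2/\varepsilon))$. Each iteration therefore proposes $O(n^2\log(2n/(\rho\varepsilon)))$ points $y^j$, and each of them produces at most $2n+3$ points $z_{ij}$. This gives the stated number of points, which also bounds the length of $\mathcal L$. The cost bound now follows from Lemmas 4.1 and 4.2. □

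For maps with convex graph, which include those for which convergence was proved in [12], we obtain polynomial time. We also obtain an approximate solution in the original sense.

**Corollary 4.1.** Assume (A1)–(A3) and (A5), and let $\varepsilon\in(0,1]$. Each of the following can be computed deterministically, at a cost polynomial in $n$ and $\log(2/(\rho\varepsilon))$.

(a) If (A4) holds with $G$ single-valued: a point $x\in K$ with $g(x)\le\varepsilon$.

(b) If $\mathrm{Gr}\,(F)$ is convex: a pair $(x,u)\in\mathrm{Gr}\,(F)$ with $\langle u,y-x\rangle\ge-\varepsilon$ for all $y\in K$.

*Proof.* Part (a) is Theorem 4.1 with $\omega=0$.

For (b), take $C=F$ and $G\equiv\{0\}$. Then $(x^N,u^N)\in\mathrm{Gr}\,(F)$ by convexity. The atoms of $p^N$ are $\zeta$-monotone, so

$$s^N-\langle u^N,x^N\rangle=\frac12\sum_{i,j}\mu_i\mu_j\langle u_i-u_j,x_i-x_j\rangle\ge-\frac\zeta2 .$$

By (16), $\langle u^N,x^N-y\rangle\le\Gamma(p^N)+\zeta/2\le\varepsilon$ for all $y\in K$. □

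**Remark 4.1.** *We have not proved that the dependence on $\omega/\varepsilon$ is necessary in Theorem 3.1 or in Theorem 4.1. In particular, we do not know whether every GVI satisfying (A1)–(A3) and (A5) can be solved at a cost polynomial in $n$ and $\log(2/(\rho\varepsilon))$ alone.*
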